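\documentclass[10pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}

\renewenvironment{abstract}
{\par\vspace{0.5em}\noindent\textbf{Abstract --}\bfseries}
{\par\vspace{1em}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bfseries A Short Convergence Proof for Constrained EMML\\ via Self-Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

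\begin{document}

\maketitle

\begin{center}
\begin{minipage}{0.80\textwidth}
\begin{abstract}
Clerc, Martin, Papadakis and Steidl proved the convergence of a constrained
Expectation--Maximization Maximum Likelihood (EMML) algorithm by means of
nonconvex mirror descent and the Kurdyka--\L{}ojasiewicz property.
We give a short, self-contained proof that uses neither.
The expected photon counts computed in the E-step form a self-contracted
sequence for the Kullback--Leibler divergence, and an elementary argument shows
that such a sequence has finite length in any compact subset of the open
orthant. The Kurdyka--\L{}ojasiewicz hypothesis can therefore be dropped from
their result, and the limit is a global constrained maximizer of the likelihood.
\end{abstract}
\end{minipage}
\end{center}

\section{Introduction}

In emission tomography, microscopy and astronomy, an image
$x\in\R^n_{>0}$ is often observed through photon counts
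$y\sim\mathrm{Poisson}(Ax)$, where $A\in\R^{m\times n}_{\ge0}$ is known.
Maximizing the likelihood amounts to minimizing the convex function
\[
L(x)=\KL(y,Ax),\qquad
\KL(p,q)=\sum_i\Big[p_i\log\frac{p_i}{q_i}+q_i-p_i\Big],
\]
with $0\log 0=0$. The standard method is the Expectation--Maximization Maximum
Likelihood (EMML), or Richardson--Lucy, algorithm
\cite{richardson,lucy,sheppvardi,byrne}, which replaces $x$ by
\begin{equation}\label{eq:EMML}
\tilde x=\frac{x}{w}\odot A^\top\frac{y}{Ax},\qquad w=A^\top\mathbf 1 .
\end{equation}
Throughout, the product $\odot$, quotients, logarithms and exponentials of
vectors are taken entry by entry, and $\|\cdot\|$ is the Euclidean norm.

To impose a convex constraint $x\in C$, Clerc, Martin, Papadakis and Steidl
\cite{CMPS} follow \eqref{eq:EMML} with a Bregman projection. Their main result
\cite[Proposition~11]{CMPS} makes three assertions when the iterates are bounded
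in the variable $\theta=\log x$. First, every limit point is critical. Second, if
the objective has the Kurdyka--\L{}ojasiewicz property, the iterates have finite
length and converge. Third, the smallest of $N$ squared steps is at most a
constant times the initial objective gap divided by $N$. The proof extends the
nonconvex Bregman proximal gradient theory of \cite{BSTV} to a limiting stepsize,
verifies its assumptions, and refers to \cite{BSTV} for the descent lemma, the
analysis of limit points and the finite length. Later results on the iterates of
Bregman methods also rest on Kurdyka--\L{}ojasiewicz inequalities
\cite{CFS,MO}.

Our proof draws on two other lines of work. The first is the alternating
minimization theory of Csisz\'ar and Tusn\'ady \cite{CT}, which covers convex
constraints; see also \cite{cover,VSK,iusem} for the classical iteration and
\cite{MBM} for an $O(1/N)$ rate in function values with convex regularizers.
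These arguments give optimality, but they do not bound the length of the
sequence. The second is the theory of self-contracted curves \cite{DLS}. In
Euclidean space, bounded self-contracted curves have finite length
\cite{MP,DDDL,LMV}, a fact which B\"ohm and Daniilidis \cite{BD} applied to the
Euclidean proximal gradient method.

\paragraph*{Contributions}
We observe that the Csisz\'ar--Tusn\'ady inequality, tested at a \emph{later
iterate} instead of a minimizer, says that the expected photon counts are
self-contracted for $\KL$. We then adapt the Euclidean length argument to this
divergence. We are not aware of an earlier occurrence of either step. Together
they prove the result of \cite{CMPS} without its Kurdyka--\L{}ojasiewicz
hypothesis, and with global minimizers in place of critical points. Relative
smoothness, subgradient estimates and the analysis of limit sets are no longer
needed. Apart from calculus, we use only Carath\'eodory's theorem and the
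first-order condition for a minimum over a convex set.

Section~\ref{sec:SC} proves the length bound. Section~\ref{sec:EMML} writes EMML
in terms of expected counts. Section~\ref{sec:CEMML} proves the convergence
result. Section~\ref{sec:examples} gives two examples concerning its hypotheses,
and Section~\ref{sec:conclusion} concludes.

\section{Background on Self-Contracted Sequences}\label{sec:SC}

A sequence is self-contracted if it approaches each of its future points
monotonically. We need the following variant, in which $\KL$ replaces the
distance.

\begin{definition}
A sequence $(p^{(k)})_{k\in\N}$ in $\R^d_{>0}$ is $\KL$-self-contracted if
\[
\KL(p^{(r)},p^{(l)})\le\KL(p^{(r)},p^{(k)})\qquad\text{whenever } k\le l\le r .
\]
\end{definition}

Let $0<\alpha\le\beta$. Since $(t\log t)''=(\log t)'=1/t$, Taylor's formula gives
\begin{equation}\label{eq:box}
\KL(p,q)\ge\frac{\|p-q\|^2}{2\beta},\qquad
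\|\log p-\log q\|\le\frac{\|p-q\|}{\alpha}
\qquad\text{for all } p,q\in[\alpha,\beta]^d .
\end{equation}

\begin{proposition}\label{prop:length}
Every $\KL$-self-contracted sequence in $[\alpha,\beta]^d$ has finite length,
that is, $\sum_k\|p^{(k+1)}-p^{(k)}\|<\infty$.
\end{proposition}

Steps 2 and 3 below follow the width argument of Manselli and Pucci
\cite{MP,DDDL}. Carath\'eodory's theorem and a finite net are used for this
purpose in \cite[Section~3]{DDD}, and a discrete Euclidean version appears in
\cite{RL}. Step~1 replaces the bound on pairwise angles on which the Euclidean
argument relies.

\begin{proof}
Set $\kappa=2\beta/\alpha$ and $\delta=\frac12(1+\kappa)^{-d-1}$. Choose a finite
set $\Xi\subset\R^d$ such that every unit vector is within distance $\delta$ of
a point of $\Xi$. In the first two steps we fix $k$ and write
$u_r=p^{(r)}-p^{(k)}$ for $r>k$.

\medskip\noindent\textbf{Step 1: the vectors $u_r$ cannot cancel.}
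For $k<l\le r$, expanding the divergences gives
\[
\langle\log p^{(l)}-\log p^{(k)},u_r\rangle
=\KL(p^{(r)},p^{(k)})-\KL(p^{(r)},p^{(l)})+\KL(p^{(k)},p^{(l)})
\ge\frac{\|u_l\|^2}{2\beta}.
\]
Sum over $r\ge l$ with weights $\lambda_r\ge0$, finitely many of them nonzero.
By the Cauchy--Schwarz inequality and \eqref{eq:box},
\begin{equation}\label{eq:nocancel}
\Big(\sum_{r\ge l}\lambda_r\Big)\|u_l\|\le\kappa\,\Big\|\sum_{r\ge l}\lambda_ru_r\Big\| .
\end{equation}
Thus, if $s$ is a nonnegative combination of the $u_r$, its earliest term has
norm at most $\kappa\|s\|$, and deleting that term leaves a combination of norm
at most $(1+\kappa)\|s\|$. If $s$ has at most $d+1$ terms, deleting them one by
one shows that their norms add up to at most
$\kappa\sum_{i=0}^{d}(1+\kappa)^i\|s\|\le\|s\|/(2\delta)$.

\medskip\noindent\textbf{Step 2: they share a direction.}
Let $U=\{u_r/\|u_r\|:r>k,\ u_r\ne0\}$. By Carath\'eodory's theorem, each point
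$s$ of the convex hull of $U$ is a convex combination of at most $d+1$ points of
$U$. The norms of its terms add up to $1$, so $\|s\|\ge2\delta$ by Step~1. The
point $\bar s$ of least norm in the closed convex hull therefore satisfies
$\langle\bar s/\|\bar s\|,u\rangle\ge\|\bar s\|\ge2\delta$ for all $u\in U$.
Pick $\xi_k\in\Xi$ within distance $\delta$ of $\bar s/\|\bar s\|$, or
arbitrarily if $U$ is empty. Then
\begin{equation}\label{eq:direction}
\langle\xi_k,u_r\rangle\ge\delta\|u_r\|\ge\frac{\delta}{\kappa}\|u_{k+1}\|
\qquad\text{for all } r>k,
\end{equation}
where the last inequality is \eqref{eq:nocancel} with $l=k+1$ and a single
nonzero weight.

\medskip\noindent\textbf{Step 3: telescoping.}
For each $\xi\in\Xi$, the sequence $h_k(\xi)=\inf_{r\ge k}\langle\xi,p^{(r)}\rangle$
is non-decreasing and bounded. By \eqref{eq:direction},
\[
\frac{\delta}{\kappa}\|p^{(k+1)}-p^{(k)}\|
\le h_{k+1}(\xi_k)-\langle\xi_k,p^{(k)}\rangle
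\le\sum_{\xi\in\Xi}\big(h_{k+1}(\xi)-h_k(\xi)\big),
\]
and the right-hand side is summable in $k$.
\end{proof}

\section{The EMML Algorithm}\label{sec:EMML}

We make the same assumption on the data as \cite{CMPS}.

\begin{assumption}\label{ass:data}
The matrix $A\in\R^{m\times n}_{\ge0}$ has no zero row and no zero column, and
$y\in\R^m_{\ge0}$ satisfies $A^\top y>0$.
\end{assumption}

Let $I=\{(i,j):y_iA_{ij}>0\}$. Given $x\in\R^n_{>0}$, the E-step distributes the
$y_i$ photons recorded by detector $i$ among the pixels. It produces the expected
counts $P(x)\in\R^I_{>0}$ and their totals per pixel,
\begin{equation}\label{eq:P}
P_{ij}(x)=y_i\,\frac{A_{ij}x_j}{(Ax)_i},\qquad b_j(x)=\sum_iP_{ij}(x).
\end{equation}
All sums involving $P_{ij}$ are restricted to $(i,j)\in I$. Note that
$\sum_jP_{ij}(x)=y_i$ for every $x$, and that $b(x)>0$ because $A^\top y>0$.

The M-step minimizes over $z\in\R^n_{>0}$ the function
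\[
Q_x(z)=\langle w,z\rangle-\langle b(x),\log z\rangle .
\]
Its minimizer $b(x)/w$ is the point $\tilde x$ of \eqref{eq:EMML}.

\section{Constrained EMML}\label{sec:CEMML}

We turn to the problem
\[
(\mathcal P_C)\qquad\min\{L(x):x\in C\cap\R^n_{\ge0}\}.
\]

\begin{assumption}\label{ass:C}
The set $C\subset\R^n$ is convex, and $C_\theta=\{\theta\in\R^n:e^\theta\in C\}$
is nonempty and closed.
\end{assumption}

This is assumed in \cite[Section~4]{CMPS}, together with the convexity of
$C_\theta$, which we do not need. We write $C_+=C\cap\R^n_{>0}$. As in
\cite{CMPS}, we set $g(\theta)=L(e^\theta)$ and $F=g+\iota_{C_\theta}$, where
$\iota_{C_\theta}$ is $0$ on $C_\theta$ and $+\infty$ elsewhere. Starting from any
$x^{(0)}\in\R^n_{>0}$, constrained EMML is the iteration
\begin{equation}\label{eq:CEMML}
x^{(k+1)}=\argmin_{z\in C_+}Q_{x^{(k)}}(z),\qquad\theta^{(k)}=\log x^{(k)} .
\end{equation}
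The minimizer exists and is unique, since $Q_x$ is strictly convex with compact
sublevel sets in $\R^n_{>0}$, and $C_+$ is convex and closed in $\R^n_{>0}$.

This is Algorithm~1 of \cite{CMPS}. Indeed, that algorithm minimizes over $C$ the
Bregman divergence
$D_\phi(z,\tilde x)=\phi(z)-\phi(\tilde x)-\langle\nabla\phi(\tilde x),z-\tilde x\rangle$
of $\phi(z)=-\langle w\odot\tilde x,\log z\rangle$. As $w\odot\tilde x=b(x)$ and
$\nabla\phi(\tilde x)=-w$, this divergence is $Q_x(z)$ plus a constant. It is also
the mirror descent step of \cite{KKS,CMPS} with potential
$\A(\theta)=\langle w,e^\theta\rangle$: for $x=e^\theta$ we have
$\nabla\A(\theta)-\nabla g(\theta)=b(x)$, so
$\langle\nabla g(\theta),\eta\rangle+D_\A(\eta,\theta)$ is $Q_x(e^\eta)$ plus a
constant.

The only property of a step $x\mapsto x^+$ of \eqref{eq:CEMML} that we use is its
first-order condition
\begin{equation}\label{eq:VI}
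\Big\langle w-\frac{b(x)}{x^+},\,z-x^+\Big\rangle\ge0\qquad\text{for all } z\in C_+ .
\end{equation}
It gives a direct proof of the following case of the inequality of Csisz\'ar and
Tusn\'ady \cite{CT}.

\begin{lemma}\label{lem:CT}
Under Assumptions~\ref{ass:data} and~\ref{ass:C}, for all $x\in\R^n_{>0}$ and
$z\in C_+$,
\begin{equation}\label{eq:CT}
L(x^+)-L(z)\le\KL\big(P(z),P(x)\big)-\KL\big(P(z),P(x^+)\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:P}, for $(i,j)\in I$,
\[
t_{ij}\coloneqq\frac{P_{ij}(x)}{P_{ij}(z)}\,\frac{z_j}{x_j^+}
=\frac{P_{ij}(x)}{P_{ij}(x^+)}\,\frac{(Az)_i}{(Ax^+)_i}.
\]
The arrays $P(x)$, $P(x^+)$ and $P(z)$ all have row sums $y$. Hence
\eqref{eq:VI} and $t-1\ge\log t$ give
\[
\langle w,z-x^+\rangle
\ge\sum_{i,j}P_{ij}(z)(t_{ij}-1)
\ge\sum_{i,j}P_{ij}(z)\log\frac{P_{ij}(x)}{P_{ij}(x^+)}
+\sum_iy_i\log\frac{(Az)_i}{(Ax^+)_i}.
\]
On the right, the first sum is $\KL(P(z),P(x^+))-\KL(P(z),P(x))$, and the second
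is $\langle w,z-x^+\rangle+L(x^+)-L(z)$.
\end{proof}

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:C} hold, and let the iterates be given
by \eqref{eq:CEMML}.
\begin{enumerate}[label=\roman*),leftmargin=*,itemsep=0.4em]
\item \textbf{Optimality.} Every limit point of $(\theta^{(k)})_k$ is a global
minimizer, hence a critical point, of $F$.

\item \textbf{Finite length.} If $(\theta^{(k)})_k$ is bounded, then
$(\theta^{(k)})_k$ and $(x^{(k)})_k$ have finite length. They converge to a global
minimizer of $F$ and to a solution of $(\mathcal P_C)$, respectively.

\item \textbf{Rate.} Suppose that $(\theta^{(k)})_k$ is bounded, and that
$x^{(0)}\in C$ or $g(\theta^{(0)})>\inf g$. Then there is a constant $K$ such that,
for all $N\ge1$,
\begin{equation}\label{eq:rate}
\min_{1\le k\le N}\|x^{(k)}-x^{(k+1)}\|^2
\le\frac1N\sum_{k\ge1}\|x^{(k)}-x^{(k+1)}\|^2
\le\frac KN\big(g(\theta^{(0)})-\inf g\big).
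\end{equation}
If $x^{(0)}\in C$, then $K$ depends only on $A$, $y$ and
$\sup_k\|\theta^{(k)}\|$, and $\inf g$ may be replaced by $\min F$.
\end{enumerate}
\end{proposition}

The only case left out of iii) is that of an infeasible starting point which
minimizes $g$. It is not excluded in the wording of \cite{CMPS}, but the bound can
then be false; see Section~\ref{sec:examples}.

\begin{proof}
Write $p^{(k)}=P(x^{(k)})$. Taking $z=x=x^{(k)}$ in \eqref{eq:CT} gives
\begin{equation}\label{eq:descent}
\KL(p^{(k)},p^{(k+1)})\le L(x^{(k)})-L(x^{(k+1)})\qquad\text{whenever } x^{(k)}\in C .
\end{equation}
In particular, $(L(x^{(k)}))_{k\ge1}$ is non-increasing.

\medskip\noindent\textbf{i) Optimality.}
Summing \eqref{eq:CT} over the first $N$ steps yields
\[
L(x^{(N)})-L(z)\le\frac1N\,\KL\big(P(z),p^{(0)}\big)\qquad\text{for all } z\in C_+ .
\]
Since $g$ is continuous and $C_\theta$ is closed, every limit point of
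$(\theta^{(k)})_k$ minimizes $F$.

\medskip\noindent\textbf{ii) Finite length.}
For $k<r$, take $x=x^{(k)}$ and $z=x^{(r)}$ in \eqref{eq:CT}. The left-hand side is
nonnegative, so $\KL(p^{(r)},p^{(k+1)})\le\KL(p^{(r)},p^{(k)})$. Thus $(p^{(k)})_k$
is $\KL$-self-contracted. As $(\theta^{(k)})_k$ is bounded, the entries of all
$x^{(k)}$ and $p^{(k)}$ lie in an interval $[\alpha,\beta]\subset(0,\infty)$
determined by $A$, $y$ and $\sup_k\|\theta^{(k)}\|$. By
Proposition~\ref{prop:length}, $(p^{(k)})_k$ has finite length.

To pass to the images, write $b=b(x^{(k)})$, $b'=b(x^{(k+1)})$, $v=x^{(k+1)}$ and
$v'=x^{(k+2)}$. Adding \eqref{eq:VI} for $(x^+,z)=(v,v')$ and for $(x^+,z)=(v',v)$
gives $\langle b'/v'-b/v,\,v'-v\rangle\ge0$, that is,
\[
\sum_j\frac{b_j}{v_jv_j'}\,(v_j'-v_j)^2\le\sum_j\frac{b_j'-b_j}{v_j'}\,(v_j'-v_j).
\]
Since $b_j\ge\alpha$ and $\|b'-b\|\le\sqrt m\,\|p^{(k+1)}-p^{(k)}\|$, it follows that
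\begin{equation}\label{eq:lip}
\|x^{(k+2)}-x^{(k+1)}\|\le\Lambda\,\|p^{(k+1)}-p^{(k)}\|
\quad\text{for all } k\ge0,\qquad\Lambda=\sqrt m\,\beta^2/\alpha^2 .
\end{equation}
Hence $(x^{(k)})_k$ has finite length, and so has $(\theta^{(k)})_k$ by
\eqref{eq:box}. By i), the limit $\theta^*$ minimizes $F$, so $x^*=e^{\theta^*}$
minimizes $L$ on $C_+$. For $z\in C\cap\R^n_{\ge0}$, the midpoint of $z$ and $x^*$
lies in $C_+$, and convexity gives $L(x^*)\le\frac12L(z)+\frac12L(x^*)$. Thus $x^*$
solves $(\mathcal P_C)$.

\medskip\noindent\textbf{iii) Rate.}
If $x^{(0)}\in C$, then \eqref{eq:lip}, \eqref{eq:box} and \eqref{eq:descent} give
\[
\|x^{(k+2)}-x^{(k+1)}\|^2\le2\beta\Lambda^2\big(L(x^{(k)})-L(x^{(k+1)})\big)
\qquad\text{for all } k\ge0 .
\]
Summing proves \eqref{eq:rate} with $K=2\beta\Lambda^2$ and with
$\min F\ge\inf g$ in place of $\inf g$. If $x^{(0)}\notin C$, the series in
\eqref{eq:rate} still converges by ii), and we take for $K$ its sum divided by
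$g(\theta^{(0)})-\inf g>0$. This $K$ depends on $x^{(0)}$, as
\cite[Proposition~11]{CMPS} allows.
\end{proof}

\begin{remark}
Proposition~\ref{prop:main} gives the three assertions of
\cite[Proposition~11]{CMPS}, and for $C=\R^n$ those of
\cite[Proposition~8]{CMPS}. Of the two convexity hypotheses made in \cite{CMPS},
the proof given there uses that of $C_\theta$, whereas ours uses that of $C$,
through \eqref{eq:VI}. This is why the nonconvexity of $g$ plays no role here.
\end{remark}

\section{Two Examples}\label{sec:examples}

Both examples satisfy Assumptions~\ref{ass:data} and~\ref{ass:C}, with $C_\theta$
convex.

\paragraph{Boundedness refers to $\theta$.}
The statement of \cite[Proposition~11]{CMPS} does not name the variable in which
the iterates are bounded. Its proof uses bounds on $\theta^{(k)}$, and bounds on
$x^{(k)}$ would not suffice. Take
$A=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $y=(1,0)$ and
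$C=\R^2$. Then $x^+=(x_1,x_2/2)/(x_1+x_2)$, so $(x^{(k)})_k$ is bounded. Moreover,
$F$ is real analytic and so has the Kurdyka--\L{}ojasiewicz property. Yet
$\theta_2-\theta_1$ decreases by $\log2$ at every step, and $(\theta^{(k)})_k$
diverges.

\paragraph{The exception in iii) is necessary.}
Take $A=(1\;\;1)$, $y=3$, $C=\{x:x_1\le1\}$ and $x^{(0)}=(2,1)$, so that
$g(\theta^{(0)})=\inf g=\min F=0$. Here $b(x)=3x/(x_1+x_2)$ and
$x^+=(\min\{b_1(x),1\},b_2(x))$. We find $x^{(1)}=(1,1)$ and $x^{(2)}=(1,3/2)$, and
all later iterates stay in $\{1\}\times[1,2]$. For $N=1$, the left-hand side of
\eqref{eq:rate} is $1/4$, while the right-hand side is $0$ for every $K$.

\section{Conclusion and Perspectives}\label{sec:conclusion}

The convergence of constrained EMML follows from the inequality \eqref{eq:CT},
tested at three kinds of points. The current iterate gives descent and the rate,
an arbitrary feasible point gives optimality, and a later iterate gives
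self-contraction and hence finite length.

The length bound obtained in this way is exponential in the number of expected
counts, and it deteriorates as $\alpha\to0$. Our argument does not decide whether
$(x^{(k)})_k$ has finite length for every closed convex constraint when some pixels
tend to zero, a situation that also lies outside the result of \cite{CMPS}.

\end{document}
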